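# Path Planning in Hostile Environments Is Hard Already on Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A group of identical agents has to cross a graph in which some vertices hold traps. A trap eliminates the agent that triggers it and is then harmless for a known reload time. Kaczmarczyk, Schierreich, Tanujaya, and Xu (ICAPS 2026) showed that deciding whether $k$ out of $m$ agents can get across is NP-complete on trees of maximum degree 3. We prove that the problem is NP-complete already on paths, even for $k=1$ and with all numbers in unary. More strongly, for every fixed $\varepsilon\in(0,1)$ it is NP-hard to distinguish paths that no agent can cross from paths that $m^{1-\varepsilon}$ agents can cross, even if all reload times lie between $(1-\varepsilon)m$ and $(1+\varepsilon)m$. Unless P = NP, this contradicts the polynomial-time algorithm for paths claimed in the same work, and we give a five-vertex instance on which that algorithm is not optimal. For general graphs, we lower the number of traps per route needed for hardness from six to two. The problem is NP-complete if every induced start–target path contains two traps, and polynomial-time solvable if every such path contains at most one.

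## 1 Introduction

A column of supply drones must reach a town at the far end of a narrow valley. Hostile posts line the way. Each post brings down the first drone it sees and then needs a known time to reload, during which other drones slip past. There is only one route, so the dispatcher decides nothing except when each drone advances and when it waits. How hard is it to find the best timetable?

Kaczmarczyk et al. [2026] formalized such questions, for arbitrary graphs, as the problem ROUTING PLAN. They showed that it is NP-complete on trees of maximum degree 3, and also when each agent crosses at most six traps. Both reductions rely on a choice of where to go. In the tree construction, for instance, the planner selects side branches in which agents are stored. For paths, where no such choice exists, they proposed a greedy strategy called *run-wait-sacrifice* and stated that it is optimal. This would make branching the source of the difficulty.

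We show that timing alone makes the problem hard. Holding back the head of the column makes the column shorter, which helps at the next trap. It also postpones the moment at which that trap fires again, and this can do harm much farther down the road. Such conflicts suffice to encode VERTEX COVER.

**Our Contribution.** Our main result, Theorem 4, is that ROUTING PLAN is NP-complete on paths, even when a single survivor is requested and all numbers are in unary. The reduction gives a large gap. For every fixed $\varepsilon\in(0,1)$, it is NP-hard to tell whether no agent or at least $m^{1-\varepsilon}$ of the $m$ agents can survive. The reduction only uses reload times between $(1-\varepsilon)m$ and $(1+\varepsilon)m$, whereas the problem is easy on every graph once all reload times are at least $m-1$.

Consequently, unless P = NP, the polynomial-time results of Kaczmarczyk et al. [2026] for paths and their generalizations (their Theorem 3 and Propositions 1 and 2) do not hold. Example 1 shows, without any complexity assumption, that run-wait-sacrifice is not optimal.

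We also sharpen their other hardness theorem. Two traps on every induced start–target path suffice for NP-completeness (Theorem 3), while the case of at most one trap is polynomial (Proposition 1).

For completeness we include a proof of membership in NP. It shows that plans of length $O(m(n+c_{\max}))$ suffice, where $n$ is the number of vertices and $c_{\max}$ is the largest reload time. Proofs of statements marked with ★ are completed in Appendix A.

## 2 Related Work

**Planning among Reloading Traps.** The model is due to Kaczmarczyk et al. [2026], and we know of no stronger hardness results for it than theirs. Besides the two theorems above, they exclude constant-factor approximations on trees of maximum degree 3, unless P = NP. We reuse four of their ideas:

- viewing uneventful parts of a plan as token reconfiguration;
- removing swaps by renaming agents;
- parking agents on element vertices between set traps and a guard;
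- ending with a row of traps that reduces the goal to one survivor.

The timing mechanism behind Theorem 4 is, to our knowledge, new.

**Multi-Agent Path Finding.** With individual targets, minimizing the makespan is NP-hard on trees [Fioravantes et al., 2024; Geft, 2026]. With interchangeable agents, it reduces to network flow [Yu and LaValle, 2013], and plans of linear makespan always exist on connected graphs [Yu and LaValle, 2013; Calvi et al., 2026]. Our agents are interchangeable, but the times at which a vertex is usable depend on the plan.

**Temporal Environments and Games.** Routing several agents through a temporal graph can be hard even if the underlying graph is a path [Klobas et al., 2023]. There, the input prescribes individual terminals and a timetable for the edges. Our instances have neither. Sacrificing agents to pass traps also occurs in the game Lemmings, which is PSPACE-complete [Viglietta, 2015] but has much richer rules.

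## 3 The Model

We write $[x]=\{1,\dots,x\}$ and follow the terminology of Kaczmarczyk et al. [2026]. The *topology* is an undirected graph $G=(V,E)$ with $n$ vertices, an initial vertex $s$, and a target $t\neq s$. The other vertices are *inner*. We assume that $G$ contains an $s$–$t$ path. A set $R$ of inner vertices holds *traps*, and each $r\in R$ has a positive integer *reload time* $c(r)$. The $m$ agents are called *assets*.

A *plan* gives each asset, at each time $j=0,1,2,\dots$, a location in $V\cup\{\dagger\}$. An asset at $\dagger$ has been eliminated, and all other assets are *alive*. A *round* leads from one time to the next. Plans obey the following rules.

1. All assets start at $s$, and none returns to $s$ after leaving it.
2. No asset leaves $t$ or $\dagger$.
3. In a round, an asset waits, traverses an edge, or goes to $\dagger$.
4. An inner vertex holds at most one asset at a time.
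5. Traps are initially *active*. An asset standing on an active trap $r$ at time $j$ *triggers* it and is at $\dagger$ at time $j+1$. We call this asset a *victim* of $r$. The trap is inactive at times $j+1,\dots,j+c(r)$ and is active again at time $j+c(r)+1$.
6. Until all assets are at $t$ or $\dagger$, some asset changes its location in every round.
7. All assets are at $t$ or $\dagger$ after finitely many rounds. The least such number of rounds is the *length* of the plan.

Assets that reach $t$ *survive*. We write $\mathrm{opt}$ for the largest possible number of survivors.

> **ROUTING PLAN**
>
> *Input:* A topology $G$ with vertices $s$ and $t$, traps $R$ with reload times $c$, an explicitly listed set of $m$ assets, and a goal $k\in[m]$.
>
> *Question:* Is $\mathrm{opt}\ge k$?

The *trap depth* of an instance is the largest number of traps on an induced $s$–$t$ path. The six-trap construction of Kaczmarczyk et al. [2026] has trap depth six.

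**Remark 1.** Rule 5 is the behavior that Kaczmarczyk et al. [2026] define in words, illustrate in their Example 1, and use in their proofs. Read literally, their displayed fifth condition would let every visit restart the reload period. One sacrifice per trap would then always suffice, and the problem would be a shortest-path computation, so that reading cannot be the intended one.

**Remark 2.** The plans that we construct in the reductions contain no idle rounds, no swaps across an edge, and no eliminations other than those forced by Rule 5. The converse directions remain valid if all three are allowed. Our hardness results therefore do not depend on these conventions.

## 4 The Existence of Short Certificates

Kaczmarczyk et al. [2026] derive membership in NP from a bound on the plan length that amounts to $O(m(m+n)^2)$. We give an independent argument, which never changes the timing while a trap is reloading. Its length bound is smaller whenever $c_{\max}=o((m+n)^2)$.

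We use the following result of Calvi et al. [2026, Theorem 43]. On a tree with $\nu$ vertices, interchangeable agents on any $\kappa$ vertices can be brought to any $\kappa$ vertices in at most $\nu-\kappa$ rounds of simultaneous collision-free moves.

**Theorem 1.** *Every instance has an optimal plan of length $O(m(n+c_{\max}))$.*

*Proof.* Take an optimal plan. Call the round from $j$ to $j+1$ *eventful* if an asset leaves $s$, an asset enters $t$ or $\dagger$, a trap is triggered at time $j+1$, or a trap becomes active again at time $j+1$. Each asset accounts for at most one event of each kind, so at most $4m$ rounds are eventful. The other rounds form at most $4m$ maximal intervals, which we call *phases*.

During a phase no trap is triggered or changes its state. The assets on inner vertices thus move in the fixed graph $G'$ induced by the inner vertices that are not active traps. A *configuration* is a set of occupied vertices of $G'$. Join two configurations if one round, in which some asset moves, turns one into the other. Rounds can be reversed, so this defines an undirected graph, possibly with loops. The phase is a walk in one of its components, say $\mathcal C$.

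All configurations in $\mathcal C$ have the same number of assets in each component of $G'$. Apply the cited result to spanning trees of these components in parallel, and drop idle rounds. This shows that $\mathcal C$ has diameter at most $n$.

If all traps are active during the phase, replace the phase by a shortest walk with the same ends and rename the assets afterwards. The rest of the plan is unaffected. If some trap is inactive, the phase already has fewer than $c_{\max}$ rounds. The new plan has length at most $4m+4m\max\{n,c_{\max}\}$. ∎

**Theorem 2** (cf. Kaczmarczyk et al., 2026). *ROUTING PLAN is in NP, also when reload times are given in binary.*

*Proof.* In the plan just obtained, consider a phase of length $\Delta>2n+1$ from a configuration $X$ to a configuration $X'$. We claim that $\mathcal C$ has an $X$–$X'$ walk of some length $\ell\le 2n+1$ with $\ell\equiv\Delta \pmod 2$.

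If $\mathcal C$ is bipartite, a shortest walk will do. Otherwise some edge or loop $YY'$ has both ends equally far from $X$. Shortest walks then combine into walks $X\to Y'\to X'$ and $X\to Y\to Y'\to X'$. Their lengths differ by one and are at most $2n+1$, which proves the claim.

Replace the phase by $(\Delta-\ell)/2$ repetitions of one round and its reversal, followed by the short walk. The length of the phase is unchanged. With the repetition counts in binary, the plan has a description of polynomial size. It can be checked by simulation, where a repeated pair of rounds is simulated once and we verify that no trap changes its state during the repetitions. ∎

## 5 Efficient Algorithms

Under run-wait-sacrifice, assets on a path advance whenever they can. An asset in front of an active trap waits until enough locations directly behind it are occupied, and then triggers the trap. This rule can lose assets unnecessarily.

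**Example 1.** Take the path $s,r_1,v,r_2,t$ with traps $r_1$ and $r_2$, both of reload time 2, and five assets. Run-wait-sacrifice proceeds as follows. Note that at time 3 every location behind $a_2$ is occupied, so $a_2$ steps onto $r_2$.

| time | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $a_1$ | $r_1$ | † | † | † | † | † | † | † |
| $a_2$ | $s$ | $r_1$ | $v$ | $r_2$ | † | † | † | † |
| $a_3$ | $s$ | $s$ | $r_1$ | $v$ | $r_2$ | $t$ | $t$ | $t$ |
| $a_4$ | $s$ | $s$ | $s$ | $r_1$ | † | † | † | † |
| $a_5$ | $s$ | $s$ | $s$ | $s$ | $r_1$ | $v$ | $r_2$ | † |

One asset survives. The next plan leaves one safe round at $r_1$ unused and saves two.

| time | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| $a_1$ | $r_1$ | † | † | † | † | † | † | † | † |
| $a_2$ | $s$ | $r_1$ | $v$ | $v$ | $v$ | $r_2$ | † | † | † |
| $a_3$ | $s$ | $s$ | $s$ | $r_1$ | † | † | † | † | † |
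| $a_4$ | $s$ | $s$ | $s$ | $s$ | $r_1$ | $v$ | $r_2$ | $t$ | $t$ |
| $a_5$ | $s$ | $s$ | $s$ | $s$ | $s$ | $r_1$ | $v$ | $r_2$ | $t$ |

By Theorem 4 below, no polynomial-time repair of the strategy is optimal on all paths, unless P = NP. Simple counting does settle the following cases, which complement our hardness results.

**★ Proposition 1.** *The value $\mathrm{opt}$ can be computed in polynomial time in each of the following cases:*

*(a) every reload time is at least $m-1$;*

*(b) the trap depth is at most one;*

*(c) $G$ is a path with ends $s$ and $t$, and any two consecutive traps $r,r'$ are separated by at least $c(r)+c(r')$ trap-free vertices.*

## 6 Limits of Tractability

We first show that case (b) cannot be extended to trap depth two.

**★ Theorem 3.** *ROUTING PLAN is NP-complete, even on instances of trap depth two in which, in every plan that meets the goal, each asset visits at most two traps.*

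*Proof.* Membership in NP is Theorem 2. We reduce from the NP-complete problem EXACT COVER BY 3-SETS [Garey and Johnson, 1979]. Given a set $U$ of $3N$ elements and a family $\mathcal S$ of three-element subsets of $U$, it asks whether $N$ members of $\mathcal S$ cover $U$.

The topology has the following vertices besides $s$ and $t$:

- a trap-free *hub* $h$, adjacent to $s$;
- for each $S\in\mathcal S$, a *set trap* $r_S$ of reload time 3, adjacent to $h$;
- for each $u\in U$, a trap-free *element vertex* $u$, adjacent to all $r_S$ with $u\in S$;
- a *guard* trap $g$, adjacent to $t$ and to all element vertices.

With $p=4N-1$, we set
$$m=4p,\qquad k=c(g)=3p-1.$$
Every $s$–$t$ path contains $h$ and $g$. An induced one contains exactly one set trap, because $h$ is adjacent to all of them. So the trap depth is two.

The goal allows only one sacrifice at $g$, after which an asset must arrive there in every round. The hub admits one asset per round, and a quarter of these are lost at the set traps. To make up for the shortfall, all element vertices must be filled before $g$ is triggered, which requires an exact cover. Appendix A gives the details. ∎

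We now come to the main result.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$. It is NP-hard to distinguish instances with $\mathrm{opt}=0$ from instances with $\mathrm{opt}\ge m^{1-\varepsilon}$, even if $G$ is a path with ends $s$ and $t$ and every reload time lies in $[(1-\varepsilon)m,(1+\varepsilon)m]$. In particular, ROUTING PLAN is NP-complete on paths, even if $k=1$ and all numbers are given in unary.*

*Proof.* Membership in NP is Theorem 2. We reduce from VERTEX COVER [Garey and Johnson, 1979]. Let $H$ be a graph with vertex set $[N]$ and $M\ge1$ edges, which we identify with the numbers $1,\dots,M$. Note that $N\ge2$. We are asked whether $H$ has a vertex cover of size at most $q$, where $0\le q<N$.

**Construction.** Let $\lambda=\lceil1/\varepsilon\rceil$, and let $B$ be a positive integer that we choose at the end. Define
$$
\begin{aligned}
Q&=(q+1)B, & K&=(M+1)B+Q, & F&=Q+NB+2MK,\\
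D&=3F, & W&=ND, & L&=\lambda(M+4)W,
\end{aligned}
$$
$$m=L+(M+3)W,\qquad Z=m-F-2MK-MB-Q.$$
For each edge $e\in[M]$, define
$$P_e=L+eW,\qquad \theta_e=W+F+(2e-1)K,\qquad T_e=P_e+\theta_e .$$
From $MB+Q\le 2MK\le F$ and $W\ge 6F$ we get
$$\theta_e\le 2W,\qquad L+2W\le T_e\le m-W<Z,\qquad T_{e+1}-T_e>W. \tag{1}$$

The vertices of the path are the integers from $s=-2D$ to $t=P_M+B+Z+1$, ordered from left to right. We call them *positions*. There are two kinds of traps. A *$\theta$-check* is a trap of reload time $m+W-\theta$. For an edge $e$ with endpoint $u$, a *$(u,e)$-timer* is a trap of reload time $T_e-uD$. The traps are placed as follows.

1. The *gate* consists of $0$-checks on the positions $1,\dots,Q$.
2. The *vertex gadgets* of $u=1,\dots,N$ follow in this order, without gaps. The gadget of $u$ starts with $B$ many $uD$-checks. It continues with $K$ many $(u,e)$-timers for each edge $e$ incident with $u$. The last gadget ends at position $F$.
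3. The *edge gadget* of $e$ consists of $\theta_e$-checks on the positions $P_e+1,\dots,P_e+B$.
4. The *filter* consists of $0$-checks on the $Z$ positions between the last edge gadget and $t$.

All other positions are trap-free. With dots for trap-free stretches, the path looks like this:
$$
s\ \cdots\ \underbrace{\boxed{\text{gate}}\,\boxed{\text{vertex gadgets}}}_{\text{positions }1,\dots,F}\ \cdots\cdots\ \boxed{\text{edge }1}\ \cdots\ \boxed{\text{edge }2}\ \cdots\quad\text{etc.}\quad\cdots\ \boxed{\text{edge }M}\,\boxed{\text{filter}}\ t
$$

There are $m$ assets. By (1), every trap $i$ satisfies
$$L\le c(i)\le m+W=(1+1/\lambda)L\le 2L. \tag{2}$$
Since also $L\le m\le m+W$, all reload times lie in $[(1-\varepsilon)m,(1+\varepsilon)m]$. The choice of $Z$ gives
$$\#\text{traps}+\#\text{timers}=(F+MB+Z)+2MK=m-Q. \tag{3}$$

**Conception.** Every trap takes one victim, and every timer takes a second one. By (3), fewer than $Q$ further losses are affordable. So at most $q$ gadgets can have all their checks triggered twice.

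A $\theta$-check takes only one victim if the column of assets is short enough when it arrives. Measured against the tail, the head must have lost $\theta$ rounds by then. The gate forces assets to keep streaming in, so the head can lose time only as far as there is room behind it. The gate leaves enough slack for the vertex gadgets. The edge gadgets need more room, and this is supplied by the second victims of the timers.

If the head loses $uD$ rounds before the gadget of $u$, then the checks of $u$ take one victim each. However, the timers of $u$ then start late, and they make room only after the head has met the corresponding edge gadgets. For the checks of an edge to take one victim each, the timers of one of its endpoints must be early.

**Correctness.** We prove one lemma for each direction. In both, we allow the clock to start at any integer.

**Lemma 1.** *If $H$ has a vertex cover $C$ with $|C|\le q$, then $\mathrm{opt}\ge B$.*

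*Proof.* The *lag* of an asset that stands on an inner position $i$ at time $j$ is $j-i$. Moving right preserves the lag, and waiting for a round increases it by one. Number the assets $1,\dots,m$. Asset $a$ gets the initial lag $x_a=a+y_a$, where
$$
y_a=\begin{cases}
0 & \text{if } a\le Q,\\
(u-1)D & \text{if position } a \text{ lies in the gadget of a vertex } u\in C,\\
uD & \text{if position } a \text{ lies in the gadget of a vertex } u\notin C,\\
W & \text{if } a>F.
\end{cases}
$$
We have $0\le y_{a+1}-y_a\le 2D$. Hence $1=x_1<\dots<x_m=m+W$, and the assets $a>F$ receive exactly the lags $F+W+1,\dots,m+W$.

For a $(u,e)$-timer on position $i$, put
$$
w_i=x_i+c(i)+1=\begin{cases}T_e-D+i+1&\text{if }u\in C,\\ T_e+i+1&\text{if }u\notin C.\end{cases}
$$
These numbers are pairwise distinct, because $1\le i\le F\le D$ and $T_{e+1}-T_e>W\ge D+F$. By (1),
$$2W<w_i\le m. \tag{4}$$

The plan is the following. Asset $a$ leaves $s$ in the round that starts at time $x_a-2D$, which gives it lag $x_a$. It then moves right in every round until it is eliminated or reaches $t$, with one exception. For each timer $i$, the round that starts at time $w_i+F$ is a *pause*. In a pause, the assets on positions greater than $F$ do not advance.

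**Claim 1.** *Every trap $i\le F$ has asset $i$ as its first victim and is triggered at most twice. The second victim of a timer $i$ is the asset with initial lag $w_i$. The checks in the gate and in the gadgets of vertices outside $C$ are triggered only once.*

*Proof.* No asset waits on an inner position up to $F$. So an asset with initial lag $x$ reaches position $i\le F$ at time $x+i$, unless it has been eliminated. We use induction on $i$.

The assets $1,\dots,i-1$ are eliminated before position $i$. Asset $i$ passes each trap $i'<i$, because $0<x_i-x_{i'}\le F+W\le c(i')$. It is therefore the first victim of trap $i$, which is then inactive for the lags $x_i+1,\dots,x_i+c(i)$. A third victim would have a lag greater than $2c(i)\ge m+W$, and there is no such asset.

For a check in the gate or in the gadget of a vertex outside $C$, we have $x_i+c(i)>m+W$. There is no second victim. For a check in the gadget of a vertex of $C$, we have $x_i+c(i)=i+m+W-D>m$. A second victim then has a lag greater than $m$.

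Finally, let $i$ be a timer. By (4), some asset has initial lag $w_i$. All victims of earlier traps have a lag that is at most $F+W$, or greater than $m$, or equal to some $w_{i'}\ne w_i$. So this asset reaches $i$, and it does so exactly when $i$ becomes active again. ◀

**Claim 2.** *The plan obeys all rules, and all lags stay in $[1,m+W]$.*

*Proof.* A collision could only occur if, during a pause, an asset moved from $F$ to $F+1$. In the pause of timer $i$, that asset would have lag $w_i$. By Claim 1, it is eliminated on position $i\le F$ and never makes this move. The assets that wait in this pause have a lag less than $w_i$ before it, and so at most $w_i\le m$ after it.

Asset $a$ moves in every round from time $x_a-2D$ to time $x_a+1$. Asset $a+1$ starts at time $x_{a+1}-2D\le x_a+1$. Hence no round is idle up to time $m+W+1$. By (4), all pauses are over by then. Afterwards every remaining asset advances in every round, until it is eliminated or reaches $t$. ◀

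**Claim 3.** *Every asset on an inner position greater than $P_e$ has lag at least $\theta_e$.*

*Proof.* By Claim 1, such an asset has an initial lag $x\ge F+W+1$. We may assume that $x<\theta_e$. Then $x<w_i$ for all timers $i$, by (1) and (4). So the asset is beyond position $F$ when the first pause starts.

Let $u\in C$ be an endpoint of $e$. The $K$ many $(u,e)$-timers and the $2(e-1)K$ timers of the edges $1,\dots,e-1$ all satisfy $w_i\le T_e-D+F+1$. Their $(2e-1)K$ pauses are therefore over by time $T_e-F+2$. Up to that time, the position of the asset is at most
$$T_e-F+2-x\le P_e+(2e-1)K-F+1\le P_e .$$
It thus waits in all these pauses before it gets beyond $P_e$. Its lag is then at least $x+(2e-1)K>\theta_e$. ◀

By Claims 2 and 3, a $\theta$-check in an edge gadget or in the filter is visited only with lags in $[\theta,m+W]$. Its reload time is $m+W-\theta$, so it is triggered at most once. By Claim 1 and (3), the plan loses at most $m-Q+|C|B\le m-B$ assets. This proves Lemma 1. ◀

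**Lemma 2.** *If $\mathrm{opt}\ge1$, then $H$ has a vertex cover of size at most $q$.*

*Proof.* Fix a plan with a survivor. Its assets may wait or move left arbitrarily.

As in Kaczmarczyk et al. [2026, Remark 1], we first remove swaps. Two assets that would exchange positions wait instead and exchange the rest of their routes. This does not change which positions are occupied at which times. It may create idle rounds, but we will not use Rule 6.

Now assets cannot overtake each other. Number them in the order in which they step from $s$ onto the path, placing those that never do so last. Then the following holds.

> **(O)** If asset $b$ is on an inner position $i$, then every living asset $a<b$ is to the right of $i$, and every living asset $a>b$ is to the left of $i$.

The survivor passes all traps, so every trap is triggered. Call an asset *good* if it survives or is the first victim of a filter trap. There are at least $Z+1$ good assets. Let $z$ be the one with the largest number.

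For $1\le i\le P_M+B$, let $f_i$ be the first time at which any asset is on position $i$, and let $z_i$ be the first time at which $z$ is there. Assets advance by at most one position per round, so both $f_i-i$ and $z_i-i$ are nondecreasing in $i$.

**Claim 4.** *Every timer has a second victim, and the number of this victim is less than $z$.*

*Proof.* Let $i$ be a timer. By (O), at time $z_i$ every good asset other than $z$ is to the right of $i$ or has been eliminated in the filter. So at least $Z+1$ assets have visited $i$ by then, and $Z+1>c(i)+1$ by (1). At most $c(i)+1$ assets can visit $i$ before it is triggered for the second time. Hence the second trigger occurs by time $z_i$.

The victim is not $z$, because $z$ is good. So $z$ is still to the left of $i$ at that moment, and the claim follows from (O). ◀

By (3), the first victims of all traps and the second victims of all timers are $m-Q$ distinct assets. One asset survives, so at most $Q-1$ checks are triggered more than once.

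Call a check *cheap* if it is triggered exactly once. Call a vertex or edge gadget *cheap* if it contains a cheap check. The gate has $Q$ checks, so it contains a cheap check $g$. Each gadget has $B$ checks and $Q=(q+1)B$, so
$$\text{at most } q \text{ of the vertex and edge gadgets are not cheap.} \tag{5}$$

Shift the clock so that $z_g=m+W+g$. Let $i$ be a cheap $\theta$-check with $g\le i\le P_M+B$. Asset $z$ visits $i$ during its only inactive period, so $z_i\le f_i+c(i)$. Moreover, $z_i-i\ge z_g-g=m+W$. It follows that $f_i-i\ge m+W-c(i)=\theta$, and hence
$$f_{i'}\ge i'+\theta\qquad\text{whenever } i\le i'\le P_M+B. \tag{6}$$

**Claim 5.** *For every edge $e$ with endpoints $u$ and $v$, one of the gadgets of $u$, $v$, and $e$ is not cheap.*

*Proof.* Suppose that all three are cheap. Let $X$ consist of the good assets and the second victims of the timers of the edges $e,\dots,M$. Then
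$$|X|\ge Z+1+2(M-e+1)K=m-F-(2e-2)K-MB-Q+1. \tag{7}$$
We locate these assets at time $T_e$.

By (6) for the cheap check of $e$, we have $f_{P_e+B}>T_e$. So at time $T_e$ no asset has reached position $P_e+B$. In particular, all good assets are alive.

Let $i$ be a $(u,e)$-timer. By (6) for the cheap check of $u$, we have $f_i>uD$. The second trigger of $i$ thus comes after time $f_i+c(i)>T_e$. The same holds for the $(v,e)$-timers. Now let $i$ be a timer of an edge $e'>e$. By (6) for $g$, we have $f_i>0$. The second trigger of $i$ thus comes after time $c(i)\ge T_{e'}-W>T_e$.

So at time $T_e$ all assets of $X$ are alive and to the left of $P_e+B$. At most $P_e+B-g$ of them stand on the positions $g,\dots,P_e+B-1$.

Consider an asset $a\in X$ that is to the left of $g$ at time $T_e$. We have $a\le z$ by Claim 4 and the choice of $z$, and $T_e<z_g$ by (1). The asset $a$ must visit $g$ at one of the times $T_e+1,\dots,z_g$. Indeed, it can only be eliminated to the right of $g$. Without such a visit, it would be alive and to the left of $g$ when $z$ stands on $g$, contrary to (O). Position $g$ holds one asset at a time, so there are at most $z_g-T_e$ such assets. Altogether,
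$$|X|\le (P_e+B-g)+(m+W+g-T_e)=m-F-(2e-1)K+B. \tag{8}$$
Comparing (7) and (8) gives $K\le (M+1)B+Q-1$, which contradicts the definition of $K$. ◀

Take every vertex whose gadget is not cheap, and one endpoint of every edge whose gadget is not cheap. This set is a vertex cover by Claim 5, and it has at most $q$ elements by (5). This proves Lemma 2. ◀

It remains to choose $B$. All parameters from $Q$ to $Z$ are proportional to $B$. In particular $m=\mu B$, where the integer $\mu$ does not depend on $B$ and, for fixed $\varepsilon$, is polynomial in $N$ and $M$. Set $B=\mu^{\lambda}$. Then $m=\mu^{\lambda+1}$ and $B\ge m^{1-\varepsilon}$. The number of vertices and all reload times are $O(m)$, so the instance can be written in unary in polynomial time. Lemmas 1 and 2 complete the proof of Theorem 4. ∎

The gap also strengthens the inapproximability result of Kaczmarczyk et al. [2026, Theorem 6].

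**Corollary 1.** *Fix $\varepsilon\in(0,1)$ and assume P ≠ NP. No polynomial-time algorithm finds a plan with a survivor on every path with $\mathrm{opt}\ge m^{1-\varepsilon}$. Hence, even on paths, no polynomial-time algorithm achieves any positive approximation ratio or an additive error smaller than $m^{1-\varepsilon}$.*

## 7 Conclusions

ROUTING PLAN is NP-complete when there is no choice of route, and also when every induced start–target path contains just two traps. Neither the maximum degree nor the trap depth can be lowered further, unless P = NP.

Our reduction for paths uses many different reload times, all close to $m$. It leaves open the complexity on paths whose reload times are all equal or are bounded by a constant. It also leaves open whether, on paths, an additive error of $\varepsilon m$ is achievable in polynomial time for every fixed $\varepsilon>0$.

## Appendix A: Omitted Proofs

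### Proof of Proposition 1

A *train* along a path sends the assets in consecutive rounds and never lets them wait after they leave $s$.

(a) Let $\tau$ be the least number of traps on an $s$–$t$ path. Every trap visited by a survivor has taken a victim, so $\mathrm{opt}\le\max\{0,m-\tau\}$. A train along a path with $\tau$ traps loses only its leading asset at each trap, and so attains this bound.

(b) We extend the count that Kaczmarczyk et al. [2026, Proposition 3] use for stars. If some $s$–$t$ path is trap-free, then $\mathrm{opt}=m$. Otherwise, let $R'$ be the set of traps $r$ such that some $s$–$t$ path has $r$ as its only trap. This set can be found with $|R|$ graph searches. Let $c^*$ be the largest reload time in $R'$.

The vertices visited by a survivor include an induced $s$–$t$ path. So every survivor visits an inactive trap of $R'$. Each victim enables at most $c^*$ such visits, which gives $\mathrm{opt}\le c^*(m-\mathrm{opt})$. Thus $\mathrm{opt}\le m-\lceil m/(c^*+1)\rceil$. A train along a path whose only trap has reload time $c^*$ attains this bound.

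(c) Let $r_1,\dots,r_\tau$ be the traps from $s$ to $t$, and write $c_i=c(r_i)$. Put $m_0=m$ and $m_i=\lfloor m_{i-1}c_i/(c_i+1)\rfloor$. We show that $\mathrm{opt}=m_\tau$.

In any plan, let $d_i$ be the number of victims of $r_i$. Let $n_i$ be the number of assets that survive or are eliminated beyond $r_i$, and let $n_0=m$. Then $n_i\le c_id_i$ and $n_i+d_i\le n_{i-1}$. By induction, $n_i\le m_i$, so $\mathrm{opt}\le m_\tau$.

For the converse, keep a queue of assets for every trap. The queue of $r_1$ is at $s$, and every other queue stands without gaps directly before its trap. Repeat the following step. If some trap $r_i$ has at least $c_i+1$ assets in its queue, take the last such trap and send a *full batch* of $c_i+1$ assets through it. Otherwise, take the first trap with a nonempty queue and send that whole queue. A batch moves in consecutive rounds and loses its leader. Its other members join the next queue or go to $t$, and the queue left behind closes up.

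When a batch is sent through $r_i$ with $i<\tau$, the next queue has at most $c_{i+1}$ assets. It grows to at most $c_i+c_{i+1}$, so it fits. After a full batch the trap is active again. A batch that is not full is the last one for its trap. Hence exactly $m_{i-1}-\lceil m_{i-1}/(c_i+1)\rceil=m_i$ assets pass $r_i$. ∎

### Proof of correctness for Theorem 3

Suppose that $S_1,\dots,S_N$ cover $U$. Name the elements so that $S_j=\{u_{3j-2},u_{3j-1},u_{3j}\}$. We read indices of sets modulo $N$ and indices of elements modulo $3N$.

Asset $a\in[4p]$ is on $h$ at time $a$ and on the trap of $S_{\lceil a/4\rceil}$ at time $a+1$. In each group of four, the first asset finds the trap active and the other three pass it. For $i\in[3p]$, the $i$-th asset to pass arrives at $u_i$ at time $i+\lceil i/3\rceil+2$. It stays there until it steps onto $g$, arriving at time $i+4N+2$. If it is not eliminated there, it continues to $t$.

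This schedule is possible because $\lceil i/3\rceil\le p<4N$. The next asset to use $u_i$ arrives at time $i+\lceil i/3\rceil+4N+2$, when $u_i$ is free. The guard is visited at $3p=c(g)+1$ consecutive times, so $3p-1=k$ assets survive. An asset arrives at $h$ at every time up to $4p$, and the arrivals at $g$ begin at time $4N+3\le 4p$. Hence no round is idle.

Conversely, consider a plan with at least $k=3p-1$ survivors. Call an asset a *carrier* if it visits $g$. Let $x$ be the total number of victims of set traps, and let $y\ge1$ be the number of victims of $g$. Then $x+y\le m-k=p+1$, so $x\le p$.

Call a pair of a set trap and a time at which it is inactive a *slot*. There are $3x\le3p$ slots. There are at least $k+y\ge3p$ carriers, and each of them occupies a slot before it first reaches $g$. So all these inequalities are tight. We have $x=p$ and $y=1$, the carriers are exactly the survivors and the victim of $g$, and the $3p$ slots are occupied by the $3p$ carriers, one slot each. The other $p$ assets are the victims of the set traps.

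Consequently every asset is on a set trap at exactly one time. In particular, it visits at most two traps. One round before that time, it is on $h$. One round after that time, a carrier is on an element vertex, because from $h$ it could not reach $g$ without another slot. For the same reason, it stays on that element vertex until it moves to $g$.

Let $j_1\le\dots\le j_p$ be the times at which set traps are triggered. The $i$-th trigger and its three slots involve four assets, which occupy $h$ at the times $j_i-1,\dots,j_i+2$. Different triggers involve different assets, so $j_{i+1}\ge j_i+4$.

Let $j^*$ be the time at which $g$ is triggered. The carrier in the last slot reaches $g$ at time $j_p+5$ or later, and it does so by time $j^*+c(g)$. Since $c(g)=12N-4=4(p-N)$, we get
$$j^*\ \ge\ j_p+5-4(p-N)\ \ge\ j_N+5 .$$
At time $j_N+4$, the $3N$ carriers of the first $N$ triggers have all reached their element vertices, and none has moved on to $g$. They occupy $3N$ distinct vertices. The sets of these $N$ triggers therefore cover $U$. ∎
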